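# An asymptotically sharp exponent for the Lebesgue constant of anisotropic Gaussian interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian interpolants remain bounded in the flat limit, and the HermiteGF method of Kormann, Lasser & Yurova is designed to evaluate them stably for non-diagonal shape matrices. We determine how much anisotropy can amplify the data, whatever basis is used. For $N\ge2$ fixed nodes and all invertible shape matrices of norm at most one, the Lebesgue constant on a ball is at most $C\kappa^{2N-3}$. Here $\kappa$ is the condition number of the shape matrix, and $C$ depends on the nodes and the ball. In every dimension $d\ge2$, we construct nodes that require an exponent of at least $2N-6N^{2/3}$. For flat limits in the plane, the exponent $2N-N^{2/3}$ always suffices. For the nondegenerate nodes assumed by the HermiteGF method, the best exponent is smaller and equals the degree of polynomial interpolation.

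## 1. Introduction

Interpolation with flat Gaussians leads to ill-conditioned linear systems, although the interpolant converges as the shape parameter tends to zero. Stabilization methods exploit this by changing the basis. Kormann, Lasser & Yurova [11] extended this approach to non-diagonal shape matrices. They observed instabilities as the shape matrix approached a singular one. A change of basis cannot remove sensitivity that belongs to the interpolant, so we ask how large that sensitivity can be.

Let $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$ consist of distinct points, used both as centers and as collocation points. Fix a closed ball $\Omega\supset X$. We write the shape matrix as $\varepsilon E$, where
$$0<\varepsilon\le1,\qquad \|E\|_2=1,\qquad \kappa=\|E^{-1}\|_2 .$$
The interpolant of data $f\in\mathbb R^N$ and the Lebesgue constant are
$$s(x)=\sum_{k=1}^N\alpha_k e^{-\varepsilon^2|E(x-x_k)|^2},\qquad \Lambda(X,\varepsilon E)=\max_{\|f\|_\infty\le1}\max_\Omega|s|.$$
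For fixed $E$, the interpolant has a limit as $\varepsilon\to0$. Its Lebesgue constant $\Lambda_0(X,E)$ is at most $\liminf_{\varepsilon\to0}\Lambda(X,\varepsilon E)$.

### 1.1. The new bounds

**Theorem 1.1.** *Let $d\ge2$ and $N\ge2$. The constants $C,c>0$ below depend on $X$ and $\Omega$.*

**(a)** *For every $X$ and all $\varepsilon,E$ as above, $\Lambda(X,\varepsilon E)\le C\kappa^{2N-3}$.*

**(b)** *There are a set $X$ of $N$ nodes and a family of matrices $E$ with $\kappa\to\infty$ such that $\Lambda_0(X,E)\ge c\,\kappa^{2N-6N^{2/3}}$.*

**(c)** *If $d=2$, then $\Lambda_0(X,E)\le C\kappa^{2N-N^{2/3}}$ for every $X$ and all $E$.*

Thus the worst exponent is $(2+o(1))N$ in every dimension $d\ge 2$, and it is $2N-\Theta(N^{2/3})$ for planar flat limits. Collinear nodes give only $N-1$ in the flat limit. The nodes in (b) are small perturbations of an L-shaped grid.

### 1.2. Previous results

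The flat limit was introduced by Driscoll & Fornberg [6]. Schaback [12] proved that Gaussian interpolants converge, on every node set, to the least interpolant of de Boor & Ron [3]. Barthelmé & Usevich [1] described the spectrum of kernel matrices in this limit. These results can be applied to the nodes $EX$ for a fixed $E$, but they do not control the dependence on $E$.

The closest quantitative result that we know is the eigenvalue bound of Gassiat & Naulet [8, Theorem 1] for Gaussian kernel matrices. Applied to $EX$, it yields $\Lambda\le C(\kappa/\varepsilon)^{N-1}$, which gives no information in the flat limit.

Our upper bound uses the theorems of Macaulay and Gotzmann on Hilbert functions [4, 9]. It builds on the idea of Davis [5] and of Bigatti, Geramita & Migliore [2] that a constant stretch of the Hilbert function reveals a curve through many of the nodes.

### 1.3. Organization of the paper

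Section 2 reformulates the problem in terms of polynomials. Section 3 proves the upper bounds, and Section 4 gives the construction. Section 5 draws consequences for stabilization methods, and Section 6 concludes.

## 2. Polynomial formulation

In this section, we split the interpolant into homogeneous parts. The symbol $\lesssim$ hides constants that depend only on $X$ and $\Omega$, and we assume $\|f\|_\infty\le1$.

Let $\Pi$ be the ring of real polynomials, $\Pi_j$ the polynomials of degree at most $j$, and $H_j$ the forms of degree $j$. For a power series $v$, we write $v_j$ for its part of degree $j$, and $v_{\le j}$, $v_{>j}$ for the corresponding sums.

### 2.1. The Hilbert function of the nodes

Let $I\subset\Pi$ be the ideal of $X$, and put
$$J_j=\{g_j: g\in I\cap\Pi_j\},\qquad h_j=\dim H_j/J_j .$$
Then $J=\bigoplus J_j$ is an ideal and $\sum h_j=N$. Let $m$ be the largest index with $h_m>0$. It is the least degree in which all data on $X$ can be interpolated. Let $n\ge1$ be the least index with $h_n\le n$.

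We use two classical facts. The first is a case of Macaulay's bound [4, Section 4.2]. The second combines Gotzmann's persistence and regularity theorems [9], [4, Section 4.3] with standard properties of regularity [7].

**(M)** If $V\subset H_j$ has codimension $b\le j$, then $H_1V$ has codimension at most $b$ in $H_{j+1}$. In particular, $h_j$ is nonincreasing for $j\ge n$.

**(G)** If $h_p=h_{p+1}=b$ with $1\le b\le p$, then the saturation $Q$ of the ideal generated by $J_p$ is $b$-regular and defines a projective scheme of length $b$. Moreover:

- $Q_p=J_p$, and $\dim H_j/Q_j=b$ for $j\ge b-1$;
- $Q_j=H_{j-b}Q_b$ for $j\ge b$;
- the syzygies of a basis of $Q_p$ are generated by linear syzygies;
- a generic linear form is not a zero divisor modulo $Q$.

### 2.2. Minimum norm interpolation

For $v=\sum c_\beta x^\beta$, set $\|v\|^2=\sum2^{-|\beta|}\beta!\,c_\beta^2$. This norm has reproducing kernel $e^{2x^Ty}$. On polynomials, its inner product satisfies
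$$\langle v\circ B,w\rangle=\langle v,w\circ B^T\rangle\tag{2.1}$$
for every matrix $B$. Let $\|v\|_E=\|v\circ E^{-1}\|$ be the same norm in the coordinates $z=Ex$. The singular value decomposition gives
$$\|F\|\le\|F\|_E\le\kappa^j\|F\|,\qquad F\in H_j.\tag{2.2}$$
Multiplication by $z_i$ is bounded on $\Pi_j$ in both norms, uniformly in $E$.

Write $s=e^{-\varepsilon^2|z|^2}u$. Then $|u|\lesssim1$ on $X$, and $|s|\lesssim\|u\|$ on $\Omega$. The function $u$ is a combination of the kernels $e^{2\varepsilon^2z^TEx_k}$. It therefore minimizes
$$\sum_{j\ge0}\varepsilon^{-2j}\|u_j\|_E^2\tag{2.3}$$
among functions with the same values on $X$. We put $Y_j=1+\|u_{>j}\|$, and our task is to bound $Y_{-1}$. A *$j$-representative* is a polynomial $v\in\Pi_j$ that equals $u_{\le j}$ on $X$.

**Lemma 2.1 (One degree).** *We have $Y_{m-1}\lesssim\kappa^m$. For $0\le j\le m$, some $j$-representative satisfies $\|v\|_E\lesssim\kappa^jY_j$, and every $j$-representative satisfies*
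$$\max_{i\le j}\varepsilon^{j-i}\|u_i\|_E\lesssim\max_{i\le j}\varepsilon^{j-i}\|v_i\|_E.\tag{2.4}$$
*Consequently, $Y_{j-1}\lesssim\kappa^jY_j$.*

*Proof.* Compare $u$ in (2.3) with an interpolant $v\in\Pi_m$ that has $\|v\|\lesssim1$. This gives $\|u_{\ge m}\|_E\lesssim\kappa^m$.

Since $|u_{\le j}|\lesssim Y_j$ on $X$, there is a $j$-representative with $\|v\|\lesssim Y_j$, and (2.2) applies. Comparing $u$ with $v+u_{>j}$ gives (2.4). Finally, $Y_{j-1}\le Y_j+\|u_j\|_E$. ∎

Iterating this lemma gives the exponent $m(m+1)/2$, which can be quadratic in $N$.

### 2.3. The flat limit

By Schaback's theorem [12] and the description of the least interpolant in [3], the flat limit is the unique polynomial interpolant $u$ with
$$u_j\perp_E J_j\quad\text{for all }j,\tag{2.5}$$
where orthogonality refers to $\|\cdot\|_E$. We define $Y_j$ and representatives for this $u$ as before. Now $Y_m=1$. Since $v_j-u_j\in J_j$, every $j$-representative satisfies
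$$\|u_j\|_E\le\|v_j\|_E.\tag{2.6}$$

## 3. Upper bounds

In this section, we treat several degrees at once. We call an integer interval $[p,q]\subset[n,m]$ with $p<q$ a *window* in either of two cases:

1. $h_j=b$ on $[p,q]$;
2. $h_j=b$ on $[p,r-1]$ and $h_j=a:=b-1$ on $[r,q]$, where $p+2\le r\le q-1$.

In both cases $b\le n\le p$, and all these values of $h_j$ are positive.

### 3.1. Degree reduction on a window

On a window, the factor $\kappa^j$ of (2.2) can be replaced by $\kappa^{h_j-1}$ in the following sense.

**Lemma 3.1 (Reduction).** *Let $[p,q]$ be a window, $p\le k\le q$, and $F\in J_k$. There is $G\in\Pi_{k-1}$ with $G=F$ on $X$ and*
$$\|G\|\lesssim\|F\|_E,\qquad \|G_j\|_E\lesssim\kappa^{h_j-1}\|F\|_E\quad(p\le j<k).$$

*Proof.* Assume $\|F\|_E=1$. Let $Q$ be the ideal given by (G) at $p$. In case 2, let $\tilde Q$ be the one given at $r$. Fix a linear form $\ell$, independent of $E$, that is not a zero divisor modulo either ideal.

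*Step 1: a filtration.* Let $I'$ be the ideal generated by $I\cap\Pi_p$. We claim that its leading forms of degree $j\ge p$ make up $Q_j$.

Put $I'_{(j)}=\Pi_{j-p}(I\cap\Pi_p)$, and choose $g^i\in I\cap\Pi_p$ whose leading forms are a basis of $J_p$. For $j>p$, every element of $I'_{(j)}$ has the form $\sum c_ig^i$ modulo $I'_{(j-1)}$, with $c_i\in H_{j-p}$. If its degree is below $j$, then $(c_i)$ is a syzygy of the leading forms, hence a combination of linear syzygies. A linear syzygy applied to the $g^i$ gives an element of $I\cap\Pi_p$. Thus $I'_{(j)}\cap\Pi_{j-1}=I'_{(j-1)}$. It follows that $I'\cap\Pi_j=I'_{(j)}$, which proves the claim.

For $j\in\mathbb Z$, define
$$O_j=\{P\in\Pi[1/\ell]:\ \ell^tP\in I'+\Pi_{j+t}\text{ for all large }t\}.$$
Then $\ell O_j=O_{j+1}$, $\Pi_1O_j\subset O_{j+1}$ and $I'[1/\ell]\subset O_j$. Furthermore,
$$Q_j\subset O_{j-1},\qquad O_j=H_j+O_{j-1}\ \ (j\ge b-1),\qquad O_{p-1}\cap\Pi=I'+\Pi_{p-1}.\tag{3.1}$$
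The first relation follows from the claim. The second follows from $H_{j+t}=\ell^tH_j+Q_{j+t}$. For the third, let $P$ have minimal degree $j\ge p$ in its class modulo $I'$. Its leading form lies outside $Q$, and so does that of $\ell^tP$. Hence $P\notin O_{j-1}$.

We write $\equiv$ for congruence modulo the subspace $I+O_{p-1}$. An element of $\Pi[1/\ell]$ is called *bounded* if it stays in a bounded subset of a fixed finite-dimensional space as $E$ and $F$ vary. Multiplication by $z_i$ preserves boundedness. So do the decompositions (3.1) and (3.2), which we perform by fixed linear maps.

For $p\le j\le q$, a *term of level $j$* is a product $z^\beta P$ such that
$$P\in O_i\text{ is bounded},\qquad |\beta|+i=j,\qquad i\le h_j-1.$$
By moving factors from $z^\beta$ to $P$, we may take $i=h_j-1$, and then $|\beta|\ge1$. Products with $|\beta|+i<p$ are congruent to zero and will be discarded.

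*Step 2: the additional relation in case 2.* Choose $\chi\in I\cap\Pi_r$ with $\chi_r\notin Q_r$, and put $\psi=\ell^{a-r}\chi\in O_a$. We have
$$\ell^{r-a}\tilde Q_a\subset J_r\subset\mathbb R\chi+O_{r-1},\qquad H_r=\ell^{r-a+1}H_{a-1}+J_r.$$
Dividing by powers of $\ell$ and using (3.1), we obtain
$$\tilde Q_a\subset\mathbb R\psi+O_{a-1},\qquad O_{a-1}=H_{a-1}+\mathbb R\ell^{-1}\psi+O_{a-2}.\tag{3.2}$$

The leading forms of $I$ and $I'$ agree below degree $r$. They differ by one dimension in each of the degrees $r$ and $r+1$. Hence $\chi$ and $\ell\chi$ form a basis of $(I\cap\Pi_{r+1})/(I'\cap\Pi_{r+1})$. There are therefore bounded numbers $\lambda_i,\mu_i$ with
$$(z_i-\mu_i-\lambda_i\ell)\chi\in I'.\tag{3.3}$$
For $|\beta|\ge r-a$, this gives
$$(z-\mu)^\beta\psi\equiv\lambda^\beta\ell^{|\beta|+a-r}\chi\equiv0.$$
By induction, each $z^\beta\psi$ with $|\beta|\le q$ is congruent to a bounded combination of the $z^\gamma\psi$ with $|\gamma|<r-a$. Thus $z^\beta\psi$ is congruent to a sum of terms of levels below $r$.

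*Step 3: decomposition of $F$.* Put $c=h_k$. Let $V=Q_b$ if $c=b$, and $V=\tilde Q_a$ if $c=a$. Then
$$F=\sum_{|\gamma|=k-c}z^\gamma F^\gamma,\qquad F^\gamma\in V,\qquad \|F^\gamma\|\le\|F^\gamma\|_E\lesssim1.$$

To see that this bound is uniform, consider the subspaces $V'\subset H_c$ of codimension $c$ for which $H_{k-c}V'$ also has codimension $c$. By (M), this codimension is the largest possible, so these subspaces form a closed subset of the Grassmannian. On this compact set the multiplication map has constant rank, so its smallest nonzero singular value is bounded below. In the coordinates $z$, the space $V$ belongs to this set for every $E$.

By (3.1), or by (3.2) and Step 2, $F$ is now congruent to a sum of terms of levels below $k$.

*Step 4: descent.* Consider a term $z^\beta P$ of level $j$, with $P\in O_{h_j-1}$. If $h_j=b$, write $P=L+P'$ with $L\in H_{b-1}$ and $P'\in O_{b-2}$. If $h_j=a$, write $P=L+c'\ell^{-1}\psi+P'$ as in (3.2). In the latter case, for $\beta_i>0$, (3.3) gives
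$$z^\beta\ell^{-1}\psi\equiv\lambda_iz^{\beta-e_i}\psi+\mu_iz^{\beta-e_i}\ell^{-1}\psi .$$
In both cases, $z^\beta P$ is congruent to $z^\beta L$ plus terms of lower levels. The form $L$ is bounded and has degree $h_j-1$. Hence
$$z^\beta L\in H_j,\qquad\|z^\beta L\|\lesssim1,\qquad\|z^\beta L\|_E\lesssim\kappa^{h_j-1}.$$

After a bounded number of steps, we reach $F\equiv\sum_{p\le j<k}G_j$ with the required estimates. The difference is a bounded polynomial, and it lies in $I+\Pi_{p-1}$ by (3.1). It therefore agrees on $X$ with a bounded element of $\Pi_{p-1}$, which we take as $G_{\le p-1}$. ∎

### 3.2. The interpolant on a window

**Lemma 3.2 (Window estimate).** *For every window $[p,q]$,*
$$Y_{p-2}\lesssim\kappa^{\sigma}Y_q,\qquad \sigma=2p-1+\sum_{j=p}^{q-1}h_j .$$
*For the flat limit, $Y_{p-1}\lesssim\kappa^{\sigma-p+1}Y_q$.*

*Proof.* Define
$$B_q=\kappa^qY_q,\qquad B_j=\kappa^{h_j-1}B_{j+1}\ \ (p\le j<q),\qquad B_{p-1}=\kappa^{p-1}B_p=\kappa^\sigma Y_q.$$
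It suffices to show that $\|u_j\|_E\lesssim B_{p-1}$ for $p-1\le j\le q$.

We descend from $j=q$ and maintain a $j$-representative $v$ with
$$\|v_i\|_E\lesssim B_{\max(i,p-1)}\qquad(i\le j).\tag{3.4}$$
Lemma 2.1 provides the first one. Since $p\ge h_p\ge h_{p+1}\ge\cdots$, the sequence $\log(\varepsilon^{-i}B_i)$ is convex. Its maximum on $[p-1,j]$ is attained at an endpoint, so (2.4) gives
$$\max_{i\le j}\varepsilon^{j-i}\|u_i\|_E\lesssim\max\{B_j,\ \varepsilon^{j-p+1}B_{p-1}\}.$$

Suppose that the second entry is at least the first, as happens for $j=p-1$ at the latest. Then $\|u_i\|_E\lesssim\varepsilon^{i-p+1}B_{p-1}\le B_{p-1}$ for all $p-1\le i\le j$, and we stop.

Otherwise $\|u_j\|_E\lesssim B_j$. We apply Lemma 3.1 to $F=v_j-u_j\in J_j$. The polynomial $v_{\le j-1}+G$ is a $(j-1)$-representative. It satisfies (3.4), by Lemma 3.1 for $i\ge p$ and by (2.2) for $i<p$.

In the flat limit, (2.6) gives $\|u_j\|_E\lesssim B_j$ at every step. Hence $Y_{p-1}\lesssim B_p$. ∎

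### 3.3. Summation over the degrees

For $0\le j\le m$, define
$$w_j=j\quad(j\le n),\qquad w_j=h_j+\sum_{i=h_j}^{h_{j-1}-1}(j-i)\quad(j>n),$$
and put $W_q=\sum_{0\le j\le q}w_j$.

**Lemma 3.3 (Counting).** *We have $Y_{-1}\lesssim\kappa^{W_q}Y_q$ for $-1\le q\le m$. If $m\ge n$, then $W_m\le2N-m-2$.*

*Proof.* Call $j$ a *break* if $j\le n$ or $h_{j-1}>h_j$. Every break satisfies $w_j\ge j$. We use induction on $q$. If $q$ is a break, Lemma 2.1 gives the induction step.

Otherwise, let $r$ be the largest break below $q$, and put $a=h_q$. Lemma 3.2 for the window $[r,q]$ gives the induction step if $w_r+w_{r-1}\ge2r-1$. This holds if $r-1$ is a break. If it is not, the inequality still holds when $h_{r-1}\ge a+2$, because then $w_r\ge2r-a-1$ and $w_{r-1}\ge a+2$.

In the remaining case, $r-1$ is not a break and $h_{r-1}=a+1$. Let $p$ be the largest break below $r$. Then $[p,q]$ is a window of the second kind, and $w_{p-1}\ge\min(p-1,h_{p-1})\ge a$. Therefore
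$$\sum_{j=p-1}^qw_j\ge a+p+(a+1)(r-1-p)+r+a(q-r)=\sigma+r-p,$$
and Lemma 3.2 completes the induction.

For the second assertion, we show that
$$W_q\le2\sum_{j\le q}h_j-1-\sum_{i=0}^{h_q-1}(q+1-i),\qquad n\le q\le m.$$
Since $h_j\ge j+1$ for $j<n$, the right side at $q=n$ is at least $n(n+1)/2+h_n-1\ge W_n$. Both sides increase by $w_q$ from $q-1$ to $q$. At $q=m$, the last sum is at least $m+1$. ∎

*Proof of Theorem 1.1(a).* Lemmas 2.1 and 3.3 give $Y_{-1}\lesssim\kappa^{m+W_{m-1}}$. If $m\ge n$, the exponent is at most $2N-2-w_m\le2N-3$. If $m<n$, it equals $m(m+1)/2\le N-1\le2N-3$. ∎

*Proof of Theorem 1.1(c).* In the plane, $J_j=0$ for $j<n$. Hence $u_{\le n-1}$ is determined by its values on $X$, and $Y_{-1}\lesssim Y_{n-1}$. This settles the case $m<n$.

Otherwise, split $[n,m]$ into maximal intervals $[p,q]$ on which $h_j$ is constant. By Lemma 3.2, or by (2.6) if $p=q$, each contributes the exponent $p+h_p(q-p)\le W_q-W_{p-1}$. The total is at most
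$$W_m-W_{n-1}\le2N-m-2-\tfrac12n(n-1).$$
Since all $h_j\le n$, we have $m+1\ge N/n$. Thus
$$m+2+\tfrac12n(n-1)\ge\frac Nn+\frac{n^2}4\ge N^{2/3}.\qquad∎$$

## 4. Construction of nearly extremal nodes

In this section, we construct nodes for which the amplification is passed from each degree to the next lower one.

**Proposition 4.1.** *Let $2\le a\le b\le M$ be integers. There are $N=(a+1)M+b-a+1$ nodes in $\mathbb R^2$ and matrices $E$ with $\kappa\to\infty$ such that*
$$\Lambda_0(X,E)\ge c\,\kappa^\nu,\qquad\nu=(2a-1)M-ab.$$

*Proof. Step 1: the nodes.* For real parameters $c_1,c_2$, put
$$F=\prod_{i=1}^a(x-i)-c_1y^{a-1},\qquad\omega=\prod_{j=1}^M(y-j),$$
$$g^1=F\prod_{i=a+1}^{M+1}(x-i)-c_2\omega,\quad g^2=yF\prod_{i=a+1}^b(x-i),\quad g^3=y(y-1)F,\quad g^4=y\omega.$$
The set $X$ consists of

- the $M+1$ zeros of $g^1$ on the line $y=0$;
- the $a$ zeros of $F$ on each of the lines $y=1,\dots,M$;
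- the points $(i,1)$ with $a<i\le b$.

For small $c_1,c_2$, these are $N$ distinct real points, and all four polynomials vanish on them. The leading forms of the $g^i$ generate an ideal of codimension $N$. Hence
$$J=(x^{M+1},\ x^by,\ x^ay^2,\ y^{M+1}).$$
For $b<k\le k_0:=M+a-1$, the space $J_k$ is spanned by the $x^{k-j}y^j$ with $j\in S_k$, where
$$S_k=\begin{cases}\{1,\dots,k-a\},&k\le M,\\ \{0,\dots,k-a\}\cup\{M+1,\dots,k\},&k>M.\end{cases}$$

*Step 2: the shape matrices.* Let $E^TE$ be proportional to
$$A=\begin{pmatrix}1&-\theta\delta\\-\theta\delta&\delta^2\end{pmatrix},\qquad0<\theta<1.$$
For fixed $\theta$, we have $\kappa\asymp1/\delta$ as $\delta\downarrow0$. Let $P_k:H_k\to J_k$ be the orthogonal projection for $\|\cdot\|_E$. By (2.1), its kernel is spanned by the monomials outside $J_k$, composed with $A$.

Put $\eta=\delta y$ and identify $x^{k-j}\eta^j$ with $t^j$. Then
$$\ker P_k=\operatorname{span}\{(1-\theta t)^{k-j}(t-\theta)^j:\ 0\le j\le k,\ j\notin S_k\}.$$
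In these coordinates, $P_k$ does not depend on $\delta$.

As $\theta\to1$, this kernel converges to the space of multiples of $(t-1)^{|S_k|}$ of degree at most $k$. Indeed, for $k>M$ it consists of the multiples of $(1-\theta t)^{k-M}(t-\theta)^{k-a+1}$. For $k\le M$, it is spanned by $(1-\theta t)^k$ and the multiples of $(t-\theta)^{k-a+1}$. Modulo those multiples,
$$\frac{(1-\theta t)^k}{(1-\theta^2)^a}=\sum_{j=0}^{k-a}\binom kj(1-\theta^2)^{k-a-j}(-\theta)^j(t-\theta)^j,$$
which tends to a nonzero multiple of $(t-1)^{k-a}$.

By the Vandermonde determinant, a nonzero polynomial with a zero of order $\mu$ at $t=1$ has at least $\mu+1$ nonzero coefficients. The limiting kernel is therefore complementary to $J_k$. Hence $P_k$ converges to a projection $P_k^*$, namely Hermite interpolation of order $|S_k|$ at $t=1$ by the powers $t^j$, $j\in S_k$.

*Step 3: one coefficient of the interpolant.* We interpolate $v=x^{a-1}y^M$. Define a linear map $R:J_k\to\Pi_{k-1}$ by subtracting from $x^{k-j}y^j$ the monomial multiple of a $g^i$ with that leading form. We use $g^1$ for $j=0$, $g^2$ for $j=1$, $g^3$ for $2\le j\le k-a$, and $g^4$ for $j>M$. For $k=k_0,\dots,b+1$, perform the update
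$$v\leftarrow v-P_kv_k+RP_kv_k.$$
This preserves the values on $X$ and enforces (2.5) above degree $b$. The resulting $v_b$ differs from the degree $b$ part of the flat limit by an element of $J_b$. Since $J$ is a monomial ideal without $y^b$, both have the same coefficient $\Gamma$ of $y^b$.

The number $\Gamma$ is a polynomial in $c_1,c_2$ and a Laurent polynomial in $\delta$. The map $R$ is affine in $(c_1,c_2)$. Let $R'$ be the part of $R$ that is linear in these parameters and lowers the degree by exactly one. Then
$$R'x^k=c_1x^{k-a}y^{a-1}+c_2x^{k-M-1}y^M,\qquad R'(x^iy^j)=c_1x^{i-a}y^{j+a-1}\quad(1\le j\le k-a),$$
and $R'$ vanishes for $j>M$. Each application of $R$ lowers the degree and contributes at most one parameter. The part of $\Gamma$ of total degree $k_0-b$ in $(c_1,c_2)$ is therefore the coefficient of $y^b$ in
$$R'P_{b+1}\cdots R'P_{k_0}(x^{a-1}y^M).$$

We extract the coefficient of $c_1^{M-b}c_2^{a-1}$. The parameter $c_2$ occurs only in the $a-1$ steps with $k>M$. These steps must all contribute $c_2$, and the others must contribute $c_1$. In the coordinates $(x,\eta)$:

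- the initial polynomial and each $c_2$-step give a factor $\delta^{-M}$;
- each $c_1$-step gives a factor $\delta^{-(a-1)}$;
- the final conversion of $\eta^b$ to $y^b$ gives a factor $\delta^b$.

The coefficient is thus $K(\theta)\delta^{-\nu}$, since $aM+(a-1)(M-b)-b=\nu$.

*Step 4: absence of cancellation.* We compute $\lim_{\theta\to1}K(\theta)$ with the projections $P_k^*$.

A $c_2$-step multiplies $t^M$ by the constant coefficient of $P_k^*t^M$. Since $M\notin S_k$, the polynomial $t^M-P_k^*t^M$ is nonzero. It has a zero of order at least $|S_k|$ at $1$, so all of its $|S_k|+1$ possible coefficients are nonzero. This includes the constant one.

The $c_1$-steps start from $tV_M$ with $V_M=t^{M-1}$. They map $tV_k$ to $tV_{k-1}$, where
$$V_{k-1}=t^{a-1}\sum_{j=0}^{k-a-1}\frac{V_k^{(j)}(1)}{j!}(t-1)^j.$$
By induction, $V_k$ has degree $k-1$ and all of its $k$ Taylor coefficients at $1$ are positive. In particular, the coefficient of $t^b$ in $tV_b$ is positive.

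We may therefore fix $\theta<1$ with $K(\theta)\ne0$. The coefficient of $\delta^{-\nu}$ in $\Gamma$ is then a nonzero polynomial in $(c_1,c_2)$. Fix small parameters at which it does not vanish. The nodes and the data are now independent of $\delta$, and $|\Gamma|\ge c\delta^{-\nu}$ for small $\delta$. Since $|\Gamma|\lesssim\max_\Omega|u|$, the proposition follows. ∎

*Proof of Theorem 1.1(b).* For $N\le27$, the exponent is nonpositive and $\Lambda_0\ge1$ suffices. Otherwise, put $a=\lceil N^{1/3}\rceil-1\ge3$. Write $N-1=(a+1)M+e$ with $0\le e\le a$, and set $b=a+e$. From $N-1\ge a^3$ we get $M\ge a^2-a\ge b$. Proposition 4.1 applies, and
$$2N-\nu=3M+2e+2+ab\le3M+3a^2\le6N^{2/3}.$$
For $d>2$, embed the nodes in a coordinate plane and use $E\oplus\mathrm{Id}$. This changes neither $\kappa$ nor the interpolant on that plane. ∎

## 5. Consequences for stabilization

Let $\Psi$ be any basis of the span of the Gaussians, with collocation matrix $\Psi^{\mathrm{col}}$. Then
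$$\max_{x\in\Omega}\|\Psi(x)\|_1\,\|(\Psi^{\mathrm{col}})^{-1}\|_\infty\ge\Lambda(X,\varepsilon E).$$
Lower bounds for $\Lambda$ thus apply to every stabilizing basis and every choice of its parameters.

The method of [11] inverts the Vandermonde matrix of the first $N$ monomials, ordered by degree, at an affine image of $X$. This requires $J_j=0$ for $j<m$, and we call such nodes *nondegenerate*. The nodes constructed for $N>27$ are degenerate, so they call for a selection of basis functions as in [10]. The next result covers the nondegenerate case, and it also shows that no node set is immune to anisotropy.

**Proposition 5.1.** *Let $d\ge2$.*

**(a)** *If $X$ is nondegenerate, then $\Lambda(X,\varepsilon E)\lesssim\kappa^m$ for all $\varepsilon$ and $E$.*

**(b)** *If $X$ contains $r\ge2$ collinear points, then for each fixed $\varepsilon$ there are matrices $E$ with $\kappa\to\infty$ and $\Lambda(X,\varepsilon E)\ge c_\varepsilon\kappa^{r-1}$, where $c_\varepsilon>0$.*

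*Proof.* (a) The polynomial $u_{\le m-1}$ is determined by its values on $X$. Hence $Y_{-1}\lesssim Y_{m-1}\lesssim\kappa^m$.

(b) Choose orthogonal coordinates $(x',y)$ with the line parallel to the $y$-axis. Let $E$ be the map
$$(x',y)\mapsto z=(x',0)+\delta y(e_1+e_d),$$
divided by its norm. That norm tends to one as $\delta\to0$, and $\kappa\asymp1/\delta$.

Group the nodes by their value $\xi$ of $x'$. Within each group, take divided differences of the Gaussians with respect to $\delta y_k$. As functions of $z$, these basis functions converge locally uniformly, with all derivatives, to
$$q_{\xi,j}(z_1+z_d)\,e^{-\varepsilon^2|z-(\xi,0)|^2},\qquad\deg q_{\xi,j}=j.$$
The limits are linearly independent on every open piece of the hyperplane $z_d=0$. For small $\delta$, the coefficients of $s$ in this basis are therefore at most $C_\varepsilon\max_\Omega|s|$. By the chain rule,
$$\max_\Omega|\partial_y^{r-1}s|\le C_\varepsilon\delta^{r-1}\max_\Omega|s|.$$
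For fixed data with a nonzero divided difference on the $r$ collinear nodes, the left side is bounded below. ∎

**Remark 5.1.** The lattice $\{\beta\in\mathbb N_0^d:|\beta|\le m\}$ is unisolvent for $\Pi_m$ and contains $m+1$ collinear points. The exponent in (a) is therefore sharp.

**Remark 5.2.** Part (b) always applies with $r=2$. Hence, for every set of at least two nodes in dimension $d\ge2$, there is a sequence of shape matrices tending to zero along which the Lebesgue constant diverges.

## 6. Conclusion and outlook

Anisotropy can amplify the data by a factor of order $\kappa^{(2+o(1))N}$ on fixed nodes, and no larger exponent occurs for shape matrices of norm at most one. Since this is a property of the interpolant, a stabilization method can be uniform in $\varepsilon$ but not in $E$.

We have determined the order of the correction term only for planar flat limits. It remains open whether an upper bound with exponent $2N-cN^{2/3}$ holds uniformly in $\varepsilon$ and in all dimensions. We have also not estimated how the constants depend on the nodes.
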